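# How the Value of an Optimal Choice Query Depends on Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With noiseless responses, an optimal recommendation set is also a myopically optimal choice query. We ask which curves can arise when the expected value of information $V(k)$ of the best query with at most $k$ options is plotted against $k$, for finite option sets and linear utilities. For noiseless responses and an unrestricted number of attributes, we characterize these curves exactly by monotonicity and one family of three-term inequalities. The curves need not be concave, and we determine how many extra options are needed, in the worst case, to reach the concave envelope at size $k$: none with two attributes, $\Theta(\sqrt k)$ with three, and exactly $\lfloor (k+1)/3\rfloor$ with four or more. For logistic responses and an unrestricted number of attributes, every nondecreasing curve that starts at zero and stays below an explicit Lambert-W threshold is a limit of actual curves. At each size $k\ge3$, this threshold is optimal within a factor $k/(k-2)$.

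## 1 Introduction

A system that asks a user to pick her favorite from a set must decide how many options to show. A larger set is more informative but takes more effort to examine. The right size therefore depends on how the expected value of information (EVOI) grows with it.

Viappiani and Boutilier [16] showed that, for a noiseless user, the best query of a given size is found by maximizing the expected utility of the option she selects. This objective is submodular. Their supplementary material plots EVOI against set size, with noiseless and logistic responses. Later experiments reached different conclusions about the benefit of larger queries [2, 15], and Dong et al. [7] optimize the number of sampled recommendations in an isotropic model. To our knowledge, it has not been asked which curves such a plot *can* show when every size is optimized.

Submodularity suggests diminishing returns, and the objective is indeed concave along a greedy sequence of sets. But optimal sets of different sizes need not be nested. Their failure of concavity is a known obstacle to Lagrangian methods for covering problems, where it produces the factors $4/3$ [9, 11] and $8/9$ [5]. Those results bound worst-case gaps. We describe the whole set of possible curves, and then show how the gap depends on the number of attributes and how noise changes the answer.

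Sec. 2 gives the model. Sec. 3 characterizes the noiseless curves, and with them the optimal values of monotone submodular functions under all cardinality budgets at once. Sec. 4 shows that two, three and four attributes give three different forms of diminishing returns. Sec. 5 treats logistic responses. Appendix A contains examples and Appendix B the proofs.

## 2 Background: Recommendation Sets and Choice Queries

We use the model of [16]. An *instance with $d$ attributes* is a finite set of options $X\subset\mathbb R^d$ together with a belief over weight vectors $w\in\mathbb R^d$, with $\mathbb E\|w\|<\infty$. Utility is $u(x;w)=w\cdot x$. When $d$ is unrestricted, any finite table of utilities has this form. Let $EU^*=\max_{x\in X}\mathbb E\,u(x;w)$.

The noiseless *expected utility of selection* of a nonempty set $S\subseteq X$, and its optimal value, are

$$EUS(S)=\mathbb E\max_{x\in S}u(x;w),\qquad EUS^*(k)=\max_{1\le|S|\le k}EUS(S).$$

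A response model $R$ gives the probability $P_R(S\rightsquigarrow x;w)$ that the user selects $x$ from $S$. In the noiseless model $NL$ she selects a best option. In the logistic model $L$, with parameter $\gamma>0$, the probability is proportional to $e^{\gamma u(x;w)}$. The *expected posterior utility* of the query $S$ is

$$EPU_R(S)=\sum_{x\in S}\max_{y\in X}\mathbb E\big[P_R(S\rightsquigarrow x;w)\,u(y;w)\big].$$

The *EVOI curve* of the instance is

$$V_R(k)=\max_{1\le |S|\le k}EPU_R(S)-EU^*.$$

It is nondecreasing and eventually constant, and $V_R(1)=0$. We write $V$ for $V_{NL}$. A finite sequence is called a curve if it is an initial segment of one.

Let $L_W$ be the Lambert function and put $\Delta(k)=\frac1\gamma L_W\!\left(\frac{k-1}{e}\right)$. We use two consequences of [16, Thms. 2 and 3, Lemmas 1 and 2]; see also [2]:

$$V(k)=EUS^*(k)-EU^*,\tag{1}$$

$$V(k)-\Delta(k)\le V_L(k)\le V(k).\tag{2}$$

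## 3 EVOI Curves with Noiseless Responses

Take an optimal set of size $a$ and add $c-a$ random members of an optimal set of size $b$. This is the averaging behind the analysis of the greedy algorithm [13], and it gives the following condition.

**Definition 1** A sequence $v(1),\dots,v(K)$ is *admissible* if it is nondecreasing, $v(1)=0$, and

$$v(c)\ \ge\ v(a)+\frac{c-a}{b}\,\big(v(b)-v(a)\big)\qquad\text{for all }1\le a<c<b\le K.\tag{3}$$

Concavity is the same inequality with $b-a$ in the denominator. One might expect further constraints from combining three or more optimal sets, or from combining two more cleverly. There are none.

**Theorem 1** *A sequence $v(1),\dots,v(K)$ is a noiseless EVOI curve if and only if it is admissible. Every admissible sequence is realized with $2K-1$ attributes and $K(K+1)/2$ options.*

The construction has one block of options for each size. Different blocks divide the users according to independent partitions, a device also used in Feige's hardness proof for coverage [8]. The new point is that (3), applied block by block, bounds every mixture of blocks. The same argument applies beyond recommendation.

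**Observation 1** *A sequence $0=f(0),f(1),\dots,f(K)$ has the form $f(k)=\max_{|S|\le k}F(S)$ for a monotone submodular $F$ with $F(\emptyset)=0$ if and only if it is nondecreasing and satisfies (3) for $0\le a<c<b\le K$. The function $F$ can always be taken to be a weighted coverage function.*

So every relation among these optimal values that holds for all monotone submodular functions follows from monotonicity and (3).

## 4 The Role of the Number of Attributes

Let $\widehat V$ be the least concave majorant of $V$. Then $\widehat V(k)$ is the best EVOI of a randomized query whose *expected* size is at most $k$. We measure the failure of diminishing returns by the number of options that a deterministic query must add to match this value.

**Definition 2** The *overhead* $\sigma_d(k)$ is the least integer $s\ge0$ such that $V(k+s)\ge\widehat V(k)$ in every instance with $d$ attributes.

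Our upper bounds in low dimension come from exchanging parts of two optimal sets. Let $A$ and $B$ be nonempty sets of vertices of $\operatorname{conv}X$. Let $G$ be the bipartite graph with sides $A\setminus B$ and $B\setminus A$, whose edges are the edges of the polytope $\operatorname{conv}(A\cup B)$ that join the two sides.

**Lemma 1** *Partition the vertices of $G$ into $L,Z,R$, with no edge between $L$ and $R$, and put*

$$S=(A\cap B)\cup Z\cup(B\cap L)\cup(A\cap R),$$
$$S'=(A\cap B)\cup Z\cup(A\cap L)\cup(B\cap R).$$

*Then $S$ and $S'$ are nonempty, $|S|+|S'|=|A|+|B|+|Z|$, and*

$$EUS(S)+EUS(S')\ge EUS(A)+EUS(B).$$

With four attributes, two independent blocks fit into orthogonal planes, and exchanges no longer help.

**Lemma 2** *Let $1\le a<b$ be integers, and let $0\le\alpha\le\beta$ and $\varepsilon>0$. Some instance with four attributes has $EU^*\ge0$, $EUS^*(a)\ge\alpha$, $EUS^*(b)\ge\beta$, and*

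$$EUS^*(c)\le\max\Big\{\alpha+\frac{c-a}{b}(\beta-\alpha),\ \frac cb\,\beta\Big\}+\varepsilon\qquad\text{for }a\le c\le b.$$

**Theorem 2** *Assume noiseless responses.*

*(a) If $d\le2$, then $\sigma_d(k)=0$; that is, $V$ is concave. Every finite concave nondecreasing sequence starting at $0$ is a limit of curves with two attributes.*

*(b) $\sigma_3(k)=\Theta(\sqrt k)$ as $k\to\infty$.*

*(c) If $d\ge4$, then $\sigma_d(k)=\lfloor (k+1)/3\rfloor$ for every $k\ge1$.*

The lower bound in (b) holds even for users with ideal points in the plane and squared-distance loss. In our example, a sparse grid of options and a denser one are both optimal at the same price per option. A good set of intermediate size must use each grid on part of the plane, and it loses value along the boundary between the two parts.

Concavity in (a) is a cyclic form of the known convexity of $k$-link path costs under the Monge condition [1]. The leading term in (c) is the factor $4/3$ of Könemann et al. [9], and Lemma 2 uses the row-and-column pattern of Mestre's lower bound [11]. Part (c) adds the exact value for each $k$ and shows that four attributes attain it.

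Planar exchange graphs were used by Mustafa and Ray [12]. They yield an approximation scheme for coverage by halfspaces in $\mathbb R^3$ [6], a problem that is APX-hard in $\mathbb R^4$ [3]. We are not aware of an earlier statement of either bound in (b).

The gap can also be measured in value. The constant that appears is the integrality gap found by Caskurlu et al. [5] for coverage in bipartite graphs.

**Corollary 1** *With noiseless responses, $V(k)\ge\frac89\left(1-\frac1k\right)\widehat V(k)$ for all $k$. The constant $8/9$ cannot be increased, even with four attributes.*

## 5 EVOI Curves with Logistic Responses

By (2), a logistic curve lies within $\Delta(k)$ of an admissible one. So (3) remains approximately true when EVOI is large compared with $\Delta(k)$. Below almost exactly that level, only monotonicity remains.

**Theorem 3** *Fix $\gamma>0$.*

*(a) Let $g(1),\dots,g(K)$ be nondecreasing, with $g(1)=0$ and $g(k)\le\Delta(k-1)$ for $3\le k\le K$. Then $g$ is a limit of logistic EVOI curves, with the number of attributes unrestricted.*

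*(b) In every instance, and for every $k\ge3$,*

$$V_L(k)\le\frac{k}{k-2}\big(V_L(k-1)+\Delta(k-1)\big).$$

*In particular, for $k\ge3$ the sequence $(0,\dots,0,h)$ of length $k$ is a limit of logistic curves if $0\le h\le\Delta(k-1)$, and is not if $h>\frac{k}{k-2}\Delta(k-1)$.*

Every nondecreasing shape starting at zero can therefore be approximated, once it is scaled down enough. For a noiseless user, (3) gives $V(2)\ge V(k)/k$, so worthless pairwise comparisons imply that all queries are worthless. For a logistic user, every query with fewer than $k$ options can be almost worthless while one with $k$ options is worth $(1-o(1))\gamma^{-1}\ln k$.

This resembles the Radner–Stiglitz nonconcavity [14], in which small amounts of information have zero marginal value. Here the parameter is the size of the set, and the flat stretches can be placed anywhere.

## 6 Conclusions

For noiseless users, monotonicity and inequality (3) are the only general constraints on how the value of an optimal query grows with its size. Concavity holds exactly with two attributes and up to $\Theta(\sqrt k)$ options with three. Four attributes already give the largest possible overhead. Under logistic noise, the Lambert bound of [16] also marks, within a factor $k/(k-2)$, the level below which any monotone shape can be approximated.

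Two questions remain open. We do not know whether some fixed number of attributes suffices to approximate every admissible sequence, of any length, to any precision. We have also not characterized the curves of the constant error model of [16].

## Appendix A: Examples

The following sequence is admissible, so by Theorem 1 it is a noiseless curve.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $V(k)$ | 0 | 7 | 21 | 24 | 27 | 30 | 42 |
| $V(k)-V(k-1)$ | | 7 | 14 | 3 | 3 | 3 | 12 |

The marginal value rises twice. Randomizing equally between sizes 3 and 7 gives expected size 5 and value $31.5>V(6)$. The example thus attains the overhead of 2 given by Theorem 2(c) for $k=5$.

The sequence $(0,0,0,0,0,0,h)$ is not admissible for any $h>0$. By Theorem 3, it is a limit of logistic curves if $0\le\gamma h\le0.81$, and it is not if $\gamma h\ge1.15$.

## Appendix B: Proofs

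We write $[b]=\{1,\dots,b\}$ and use (1) without comment. If two options in a construction coincide, we keep one of them; this affects none of the bounds. Two facts are used repeatedly.

First, $EUS$ is a convex function of each option separately. Hence an optimal set can always be chosen among the vertices of $\operatorname{conv}X$.

Second, if $V(k)<\widehat V(k)$, there are integers $a<k<b$ such that $\widehat V$ is linear on $[a,b]$ and agrees with $V$ at $a$ and $b$. Its slope there is positive, since otherwise $V(k)\ge V(a)\ge\widehat V(k)$. We call $a$ and $b$ the *contact points* for $k$.

**Proof of Theorem 1:**

*Necessity.* Let $A$ and $B=\{x_1,\dots,x_b\}$ be optimal for sizes $a$ and $b$, with repetitions in the list if $|B|<b$. Let $\delta_j$ be the gain in $EUS$ from adding $x_j$ to $A\cup\{x_1,\dots,x_{j-1}\}$. By submodularity, every $J\subseteq[b]$ satisfies

$$EUS(A\cup\{x_j:j\in J\})\ge EUS(A)+\sum_{j\in J}\delta_j.$$

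Also $\sum_j\delta_j=EUS(A\cup B)-EUS(A)\ge EUS(B)-EUS(A)$. Averaging over all $J$ of size $c-a$ gives (3).

*Sufficiency.* Let $\tau_1,\dots,\tau_K$ be independent, with $\tau_b$ uniform on $[b]$, and put $M=K!\,v(K)+1$. Block $b$ consists of options $y_{b,1},\dots,y_{b,b}$ with

$$u(y_{b,i};w)=v(b)-M(\tau_b-i)^2.$$

Since $\tau_1=1$, these utilities are linear in $w=(1,\tau_2,\tau_2^2,\dots,\tau_K,\tau_K^2)$. Block $b$ has $EUS$ equal to $v(b)$. It suffices to prove that $EUS(S)\le v(|S|)$ whenever $1\le|S|\le K$, for then $EU^*=0$ and $V=v$ on $[K]$.

Let $S$ contain $j_b$ options of block $b$. Say that block $b$ is *hit* if $y_{b,\tau_b}\in S$. These events are independent, with probabilities $j_b/b$. An option $y_{b,i}$ with $i\ne\tau_b$ has utility at most $v(K)-M<0$. There are two cases.

1. Suppose $S$ contains no entire block. With probability at least $1/K!$ no block is hit, so $EUS(S)\le v(K)-M/K!<0$.

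2. Suppose $S$ contains all of block $a$. Smaller blocks then contribute nothing. For $b\ge a$, let $W_b$ and $n_b$ be the $EUS$ and the size of the part of $S$ in blocks $a,\dots,b$. Then $W_a=v(a)$ and $n_a=a$. A hit in block $b$ is at least as good as anything in an earlier block, so
$$W_b=\Big(1-\frac{j_b}{b}\Big)W_{b-1}+\frac{j_b}{b}\,v(b).\tag{4}$$
We show by induction that $W_b\le v(n_b)$. If $j_b=0$, nothing changes. If $n_b\ge b$, then $W_b\le v(b)\le v(n_b)$. Otherwise $n_{b-1}<n_b<b$, and the claim follows from (4), the induction hypothesis, and (3) for this triple. Hence $EUS(S)=W_K\le v(n_K)\le v(|S|)$. ∎

**Proof of Observation 1:** The necessity argument above uses only monotonicity and submodularity, and now allows $A=\emptyset$. For sufficiency, use the same blocks with

$$F(S)=\mathbb E\max\big(\{0\}\cup\{f(b):y_{b,\tau_b}\in S\}\big).$$

This is a coverage function. The element $(\tau,c)$, for $c\in[K]$, has weight $(f(c)-f(c-1))/K!$ and is covered by $y_{b,\tau_b}$ for each $b\ge c$. Block $b$ has value $f(b)$. The induction based on (4), started from $W_0=n_0=0$, gives $F(S)\le f(|S|)$ for $|S|\le K$. ∎

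**Proof of Lemma 1:** The identity for the sizes is immediate. Fix $w$, and let $t\le t'$ be the two numbers $\max_A u$ and $\max_B u$. Since $S\cup S'=A\cup B$, one of $S,S'$ contains an option of utility $t'$. It suffices to show that each of them contains an option of utility at least $t$.

Every point of $A\cup B$ is a vertex of $Q=\operatorname{conv}(A\cup B)$. The set $H$ of vertices with utility at least $t$ induces a connected subgraph of the graph of $Q$. Indeed, from any vertex a path of increasing utility leads to the face maximizing $w\cdot x$, and the graph of that face is connected.

If $H$ meets $(A\cap B)\cup Z$, we are done. Otherwise $H\subseteq L\cup R$. Since $H$ is connected and meets both $A$ and $B$, it contains an edge of $G$. The ends of this edge are both in $L$ or both in $R$, so one belongs to $S$ and the other to $S'$. Taking expectations completes the proof. ∎

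**Proof of Lemma 2:** For $M\ge2$, put $p_i=(M^i,-M^{2i})$ and $q_j=(2M^{-j},M^{-2j})$. Then

$$q_j\cdot p_i=2M^{i-j}-M^{2(i-j)}\quad\begin{cases}=1&\text{if }i=j,\\ \in[0,2/M]&\text{if }i<j,\\ \le0&\text{if }i>j.\end{cases}\tag{5}$$

The options are the origin, a block $(\alpha p_i,0)$ for $i\in[a]$, and a block $(0,\beta p_j)$ for $j\in[b]$. Let $w=(q_\tau,q_{\tau'})$, with $\tau\in[a]$ and $\tau'\in[b]$ independent and uniform. The origin and the two blocks give the three lower bounds.

By (5), a set with $i$ options of the first block and $j$ of the second has $EUS$ at most

$$\frac ia\Big(1-\frac jb\Big)\alpha+\frac jb\,\beta+\frac{2\beta}{M}.$$

This is nondecreasing in $j$, so for a set of size at most $c$ we may substitute $j=c-i$. The result is convex in $i$, and so is largest at $i=0$ or $i=a$. These give the two terms in the statement. Finally, choose $M\ge2\beta/\varepsilon$. ∎

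**Proof of Theorem 2:**

*At most two attributes.* Let $k\ge2$, and let $A$ and $B$ be optimal sets of vertices for sizes $k-1$ and $k+1$. We show that $2V(k)\ge V(k-1)+V(k+1)$. This is clear if $|B|\le k$, so assume $|B|=k+1$.

The graph $G$ has maximum degree at most two. Its components are therefore paths and even cycles, and in each of them the two sides differ in size by at most one. Since $|B|>|A|$, some component $L$ has exactly one more vertex in $B$ than in $A$. Lemma 1 with $Z=\emptyset$ gives two sets of size at most $k$, and the inequality follows.

Conversely, let $v(1),\dots,v(K)$ be concave and nondecreasing, with $v(1)=0$ and $K\ge2$. Put $\delta_i=v(i)-v(i-1)$ for $i\ge2$ and $\delta_1=\delta_2$, so that $\delta_1\ge\dots\ge\delta_K\ge0$. Take the options $\delta_ip_i$, and let $w=Kq_\tau$ with $\tau$ uniform on $[K]$.

By (5), the first $k$ options have $EUS$ at least $\delta_1+\dots+\delta_k$. No set of size at most $k$ exceeds this sum by more than $2K\delta_1/M$. Hence $V(k)\to v(k)$ as $M\to\infty$.

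*Three attributes, upper bound.* Suppose $V(k)<\widehat V(k)$. Let $a,b$ be the contact points, and let $\lambda>0$ be the slope between them. The line $\ell(j)=\widehat V(k)+\lambda(j-k)$ lies on or above $V$, so every nonempty set $S$ satisfies

$$\phi(S):=\ell(|S|)-\big(EUS(S)-EU^*\big)\ge0.$$

Let $A$ and $B$ be optimal sets of vertices for sizes $a$ and $b$. Since $\lambda>0$ and $\phi\ge0$, they have exactly these sizes, and $\phi(A)=\phi(B)=0$. For any partition as in Lemma 1, we get $\phi(S)+\phi(S')\le\lambda|Z|$. Hence $\phi(S)\le\lambda|Z|$, and so

$$V(|S|)\ge\ell(|S|-|Z|).\tag{6}$$

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex lies in a nonempty interval of bags. Every planar graph with $n$ vertices has one with bags of size $O(\sqrt n)$ [4, 10]. The graph $G$ is planar, being a subgraph of the graph of a polytope of dimension at most three. We claim that it has a path decomposition with bags of size at most $z=O(\sqrt a)$, however large $b$ is.

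Let $n_3$ be the number of vertices of $B\setminus A$ with degree at least three. A bipartite planar graph has at most twice as many edges as vertices, so $3n_3\le2(a+n_3)$, that is, $n_3\le2a$. Delete the vertices of $B\setminus A$ of degree at most one, and replace each of degree two by an edge between its neighbors. The resulting graph is planar with at most $3a$ vertices, so it has a path decomposition with bags of size $O(\sqrt a)$.

The neighbors of each removed vertex lie in one of these bags. Next to that bag, insert a copy of it with the removed vertex added. This increases the largest bag size by at most one and proves the claim.

Now start with all vertices in $R$ and pass through the bags in order. Move each vertex to $Z$ at its first bag and to $L$ after its last, one vertex at a time. Throughout, $|Z|\le z$ and no edge joins $L$ to $R$. The set $S$ of Lemma 1 starts as $A$ and ends as $B$, and its size changes by at most one at each step.

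If $b\le k+z$, then $V(k+z)\ge V(b)\ge\widehat V(k)$. Otherwise $|S|=k+z$ at some step, and (6) gives $V(k+z)\ge\ell(k)=\widehat V(k)$. Since $a<k$, we conclude that $\sigma_3(k)=O(\sqrt k)$.

*Three attributes, lower bound.* Give an option located at $\xi\in\mathbb R^2$ the attributes $(2\xi,-\|\xi\|^2)$, and a user located at $p\in\mathbb R^2$ the weight vector $(p,1)$. Her utility is $\|p\|^2-\|p-\xi\|^2$. For large $k$, let $m=\lfloor\sqrt{2k/5}\rfloor$. There are three kinds of options:

- the $m^2$ *sites* $(4i,4j)$, for $1\le i,j\le m$;
- the $2m(m+1)$ *links*, obtained by moving from a site a distance 2 horizontally or vertically;
- the $(m+1)^2$ *anchors* $(4i+2,4j+2)$, for $0\le i,j\le m$.

A link $e$ is *incident* to the sites at distance 2 from it, and $\deg e\in\{1,2\}$ is their number. Place a user of mass 2 at each anchor and at the midpoint of each incident site–link pair. Place a user of mass $1-\frac14\deg e$ at each link $e$. The belief is proportional to these masses.

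Let $D(S)$ be the sum, weighted by mass, of the squared distances from the users to $S$. Then $EUS(S)$ is a decreasing affine function of $D(S)$. Put $C(S)=D(S)+4|S|$.

All options lie in $(2\mathbb Z)^2$. A midpoint user is therefore at squared distance 1 from her own site and link, and at least 5 from every other option. A user located at an option is at squared distance at least 4 from every other option. For a link user, this value is attained by an anchor.

Call a set *complete* if it contains every anchor and at least one member of each incident pair. Adding a missing anchor, or the link of an unrepresented pair, lowers $D$ by at least 8 and $C$ by at least 4. So every nonempty $S$ has a complete superset $\widetilde S$ with

$$C(S)\ge C(\widetilde S)+|\widetilde S\setminus S|.\tag{7}$$

In a complete set, a link $e$ and its user together contribute $4$ to $C$ if $e$ is present, and $4-\deg e$ if it is absent. The contributions of the anchors and of all other users are constant. Thus

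$$C(\widetilde S)=\text{const}+4\,\#\{\text{sites in }\widetilde S\}+\sum_{\text{links }e\in\widetilde S}\deg e.\tag{8}$$

For a set $U$ of sites, let $S_U$ consist of the anchors, the sites outside $U$, and the links incident to $U$. Let $\partial U$ be the number of links joining a site of $U$ to a site outside $U$. The degrees of the links in $S_U$ sum to $4|U|+\partial U$. By (8), $C(S_U)=C^*+\partial U$, where $C^*=C(S_\emptyset)$.

Take $U$ to be the set of sites missing from $\widetilde S$. Then $\widetilde S$ consists of $S_U$ and some further links, so (7) and (8) give

$$C(S)-C^*\ \ge\ \partial U+\big|\,|S|-|S_U|\,\big|.\tag{9}$$

We also have

$$\partial U\ge\min(|U|,|U^c|)/m.\tag{10}$$

To see this, suppose first that one row of sites lies in $U$ and another in $U^c$. Then every column contributes to $\partial U$. Otherwise one of the two sets is contained in the rows that meet both, and each such row contributes.

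The sets $S_U$ with $U$ empty and with $U$ full both have cost $C^*$. Their sizes are $a=2m^2+O(m)$ and $b=3m^2+O(m)$, while $k=\frac52m^2+O(m)$. A mixture of these two sets with expected size $k$ has expected $D$ equal to $C^*-4k$.

Let $s=\lfloor m/30\rfloor$, and suppose that $V(k+s)\ge\widehat V(k)$. Then some $S$ with $|S|\le k+s$ has $D(S)\le C^*-4k$, that is,

$$C(S)-C^*\le4(|S|-k).$$

By (9), this forces $|S|\ge k$, $\partial U\le4s$, and $\big|\,|S_U|-k\,\big|\le5s$.

Each site has four links, so $b-3|U^c|\le|S_U|\le a+3|U|$. Hence both $|U|$ and $|U^c|$ are at least $m^2/6-O(m)$. By (10), $\partial U\ge m/6-O(1)$, which exceeds $4s$ for large $m$. This contradiction shows that $\sigma_3(k)>s$, so $\sigma_3(k)=\Omega(\sqrt k)$.

*Four or more attributes.* Let $s=\lfloor(k+1)/3\rfloor$, so that $3s-1\le k\le3s+1$.

For the upper bound, suppose $V(k)<\widehat V(k)$, with contact points $a=k-p$ and $b=k+q$. If $q\le s$, then $V(k+s)\ge V(b)\ge\widehat V(k)$. Otherwise apply (3) with $c=k+s$. It gives $V(k+s)\ge\widehat V(k)$ provided that

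$$\frac{p+s}{a+p+q}\ge\frac{p}{p+q},$$

which is equivalent to $s(p+q)\ge ap$. Since $q\ge s+1$, $a\le3s+1-p$, and $p-s$ is an integer,

$$s(p+q)-ap\ \ge\ s(p+s+1)-p(3s+1-p)=(p-s)(p-s-1)\ \ge\ 0.$$

For the lower bound we may assume $s\ge1$. Apply Lemma 2 with $a=k-s$, $b=k+s$, $\alpha=b-1$ and $\beta=b$. Then $\widehat V(k)+EU^*\ge\alpha+\frac12$, whereas

$$V(k+s-1)+EU^*\le\alpha+\frac{2s-1}{b}+\varepsilon.$$

Since $b\ge4s-1$, the right side is less than $\alpha+\frac12$ for small $\varepsilon$. Thus $\sigma_4(k)\ge s$. Adding zero coordinates extends the example to every $d\ge4$. ∎

**Proof of Corollary 1:** We may assume $V(k)<\widehat V(k)$, with contact points $a,b$. Put $\rho=a/b$ and $t=(k-a)/(b-a)$, and let

$$L_1=V(a)+t(1-\rho)\big(V(b)-V(a)\big),\qquad L_2=\big(\rho+t(1-\rho)\big)V(b).$$

Inequality (3) for the triples $(a,k,b)$ and $(1,k,b)$ gives $V(k)\ge L_1$ and $V(k)\ge(1-1/k)L_2$.

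Let $N=\rho+(1-\rho)t(1-t)$ and $\mu=\rho t/N\in[0,1]$. Comparing the coefficients of $V(a)$ and of $V(b)-V(a)$ shows that

$$(1-\mu)L_1+\mu L_2=(1-\eta)\widehat V(k),\qquad\text{where }\eta=\frac{\rho(1-\rho)t(1-t)}{N}.$$

The quantity $\eta$ increases with $t(1-t)$, which is at most $1/4$. Hence $\eta\le\rho(1-\rho)/(1+3\rho)\le1/9$, the last step being $(3\rho-1)^2\ge0$. This proves the bound.

For sharpness, apply Lemma 2 with $a=n$, $b=3n$, $\alpha=1$, $\beta=2$ and $\varepsilon<1/6$. Since $EU^*\ge0$, we get $V(2n)/\widehat V(2n)\le(\frac43+\varepsilon)/\frac32$. Let $\varepsilon\to0$ and $n\to\infty$. ∎

**Proof of Theorem 3:**

*Part (a).* By rescaling utilities we may take $\gamma=1$. Independently for $b=2,\dots,K$, let $(\tau_b,\rho_b)$ be a uniformly random ordered pair of distinct elements of $[b]$. There are two kinds of options.

The *products* are an option $y_0$ of utility $0$ and options $y_{b,l}$, for $l\in[b]$, with

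$$u(y_{b,l};w)=\begin{cases}g(b)&\text{if }l=\tau_b,\\-b\,g(b)&\text{if }l=\rho_b,\\-1&\text{otherwise.}\end{cases}$$

The *probes* $z_{b,l}$, for $l\in[b]$, depend on a large parameter $H$:

$$u(z_{b,l};w)=-H\big(3b-2\cdot\mathbf 1[l=\tau_b]-\mathbf 1[l=\rho_b]\big).$$

Every product has prior mean at most $0$, and probes always have negative utility. Hence $EU^*=0$, and only products need be considered as recommendations.

There are finitely many sets and user types, and the utilities of products do not depend on $H$. It therefore suffices to compute $EPU_L(S)$, for $|S|\le K$, with the limiting response probabilities as $H\to\infty$. These are as follows.

If $S$ contains a product, the user makes a logistic choice among the products of $S$. Otherwise, let $b$ be the smallest block index occurring in $S$, and let $J=\{l:z_{b,l}\in S\}$. The user selects $z_{b,\tau_b}$ if $\tau_b\in J$. Failing that, she selects $z_{b,\rho_b}$ if $\rho_b\in J$. Failing both, she selects a uniformly random index in $J$. Such a response is independent of the other blocks, whose products keep nonpositive means.

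We distinguish three cases.

1. Suppose $S$ contains only probes and $J=[b]$. The response reveals $\tau_b$, so the value is $g(b)\le g(|S|)$.

2. Suppose $S$ contains only probes and $J\ne[b]$. Fix a response $r\in J$ and a product $y_{b,l}$. Sum, over the equally likely pairs $(\tau_b,\rho_b)$, the probability of response $r$ times the utility of $y_{b,l}$. Positive terms come only from the $b-1$ pairs with $\tau_b=l$, and they total at most $(b-1)g(b)$.

   - If $l\in J$ and $l\ne r$, none of those pairs gives response $r$.
   - If $l=r$, a pair $(i,l)$ with $i\notin J$ gives response $r$ surely and contributes $-b\,g(b)$.
   - If $l\notin J$, the pair $(r,l)$ gives response $r$ surely and contributes $-b\,g(b)$.

   The sum is always nonpositive, so the value is $0$.

3. Suppose $S$ contains a product. If $|S|=1$ the value is $0$, so assume $|S|\ge2$. Fix a product $x\in S$, and any product $y_{b,l}$ with $b\ge3$. We claim that
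$$\mathbb E\big[P_L(S\rightsquigarrow x;w)\,u(y_{b,l};w)\big]\le0.\tag{11}$$

   Condition on the other blocks and on $\rho_b=j$. If $j=l$, the utility is nonpositive. Otherwise, let $\pi_i$ be the probability of response $x$ when $\tau_b=i$, and put $\kappa=e^{g(b)+1}$.

   Changing $\tau_b$ from $l$ to some $i\notin\{l,j\}$ exchanges the logistic weights $e^{g(b)}$ and $e^{-1}$ of $y_{b,l}$ and $y_{b,i}$. It leaves all other products unchanged. If $y_{b,l}\in S$, the denominator of the response probability does not increase, and the numerator falls by a factor of at most $\kappa$. If $y_{b,l}\notin S$, the numerator does not decrease, and the denominator grows by a factor of at most $\kappa$. Either way, $\pi_i\ge\pi_l/\kappa$. Consequently
$$\pi_l\,g(b)-\sum_{i\notin\{l,j\}}\pi_i\ \le\ \pi_l\Big(g(b)-(b-2)e^{-g(b)-1}\Big)\ \le\ 0,$$
   because $g(b)\le\Delta(b-1)$ means $g(b)e^{g(b)}\le(b-2)/e$. This proves (11).

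   The remaining products, $y_0$ and those of block 2, never have utility above $g(2)$. The value is therefore at most $g(2)\le g(|S|)$.

No set of size at most $k$ has limiting value above $g(k)$. For $k\ge2$, the $k$ probes of block $k$ attain this value by the first case. Hence $V_L(k)\to g(k)$ for all $k\le K$.

*Part (b).* Inequality (3) for the triple $(1,k-1,k)$ gives $V(k)\le\frac{k}{k-2}V(k-1)$. Applying (2) on both sides,

$$V_L(k)\le V(k)\le\frac{k}{k-2}V(k-1)\le\frac{k}{k-2}\big(V_L(k-1)+\Delta(k-1)\big).$$

The inequality between the two ends is preserved under limits. Together with (a), it gives the last assertion of the theorem. ∎
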